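# SNAP: Imitation Learning From Observation Alone Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Imitation Learning from Observation Alone (ILFO), a learner sees an expert's states but not its actions. Kidambi, Chang and Sun obtained $\sqrt T$ regret for ILFO under an information gain condition, and proved that $\sqrt T$ is unavoidable in the worst case. We determine when this barrier disappears in continuous control. Consider control-affine dynamics with Gaussian noise, an optimal expert, an unknown bounded cost on states, and an arbitrary finite class of hypotheses. With $T$ episodes and at least $T$ demonstrations, the minimax regret has three regimes. If actions are unconstrained, it is *bounded independently of $T$*. If actions lie in a box and act injectively, it is of order $T^{1/3}$. If actions lie in a box and their effect can be arbitrarily weak, it is of order $\sqrt T$. Our algorithm, SNAP, attains these rates with no exploration bonus and no dependence on information gain, eluder dimension or state dimension. Matching lower bounds hold for the number of episodes, the number of demonstrations and the size of the class. The guarantees degrade continuously with the expert's suboptimality.

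## 1 Introduction

We consider *Imitation Learning from Observation Alone* (ILFO). The learner receives $N$ state trajectories of an expert and acts for $T$ episodes. It must perform as well as the expert under a cost that it never observes.

MobILE [1] solves ILFO by combining distribution matching with an optimistic bonus. Up to horizon factors, its error is $\sqrt{\mathcal I_T/T}+\sqrt{\ln|\mathcal F|/N}$, where $\mathcal I_T$ is an information gain and $\mathcal F$ is a cost class. A reduction from bandits in [1] shows that $\sqrt T$ regret is necessary even with an optimal expert and unlimited demonstrations.

In that reduction, all actions have nearly the same effect on the next state. The robotic tasks on which ILFO is tested look different: torques have visible effects, and the expert was trained for the task. Is $\sqrt T$ still the price of not seeing the actions?

It is not, and the true price depends on actuator limits. The table gives the minimax regret per episode for an optimal expert. Here $n=\min\{N,T\}$ and $K$ is the logarithm of the number of hypotheses. The horizon, action dimension and condition number are held fixed.

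| Actions | Regret per episode | Total regret if $N\ge T$ | $N,T$ needed for error $\epsilon$ |
|---|---|---|---|
| Unconstrained | $K/n$ | $K$ | $K/\epsilon$ |
| In a box, injective | $(K/n)^{2/3}$ | $K^{2/3}T^{1/3}$ | $K/\epsilon^{3/2}$ |
| In a box, arbitrary | $(K/n)^{1/2}$ | $\sqrt{KT}$ | $K/\epsilon^{2}$ |

**Our Contributions:**

1. We introduce SNAP (Algorithm 1), which attains all three rates (Theorem 1). The cost may be discontinuous, and the dynamics may depend on the state in any measurable way.
2. We prove that all three rates are optimal (Theorem 5). The middle rate separates ILFO polynomially from imitation with action labels, even when the dynamics are known and injective.
3. We extend the $T^{1/3}$ rate to smooth dynamics that are not affine in the action (Theorem 3). We also show that a calibrated model, as assumed in [1], reduces the online regret to order $\mathcal I_T$, in place of the $\sqrt{T\mathcal I_T}$ of [1] (Theorem 4).

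To our knowledge, these are the first ILFO regret bounds below $\sqrt T$ for general function classes, stochastic dynamics and unregularized costs.

### 1.1 Related Works

**Imitation Learning from Observation Alone.** FAIL [2] and its extension [3] avoid information gain. They require finitely many actions and have $1/\epsilon^2$ sample complexity. Inverse dynamics methods [4] infer the missing actions. Theorem 5 limits what such inference can achieve under noise.

**Fast rates in Imitation Learning (IL).** With action labels, cloning a deterministic expert has error $\ln|\Pi|/N$ [5]. The model-based bounds of [6] improve when the return has small variance, and they depend on an eluder dimension. The fast rates of [7, 8] concern regularized formulations with observed actions.

**Adaptive control.** Without demonstrations, $\sqrt T$ regret is achievable for kernelized nonlinear regulators [9] and is necessary for linear quadratic control [10]. Logarithmic regret is known with partial knowledge of a linear system [11], under persistent excitation [12], and for steering a linear system to a known target [13, 14]. The observation that excess cost is quadratic near an optimum also underlies [15, 16].

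**Techniques.** We use tempered posteriors [17], the Hellinger process [18] and Gaussian smoothing [19]. Our action rule is inspired by regression depth [20], and its analysis resembles sensitivity bounds [21]. Treating nearly active constraints as active is a standard idea in optimization [22].

## 2 Setting

States lie in $\mathbb R^{d_s}$ and actions in $\mathcal A\subseteq\mathbb R^m$. An episode starts from a fixed distribution and evolves by
$$s_{h+1}=g^\star(s_h,a_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,I),\qquad h=0,\dots,H-1 .$$
This is the Gaussian model of [1], rescaled to unit noise. Dynamics and policies may depend on $h$, which we suppress.

The unknown cost is any measurable function $c(s_0,\dots,s_H)\in[0,1]$. For per-step costs in $[0,1]$, as in [1], multiply our bounds by $H$. Let $V^\pi$ be the expected cost of $\pi$, and let $V^\star$ be its infimum over all history-dependent policies.

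The expert $\pi^e$ is a deterministic policy with suboptimality $\Delta=V^{\pi^e}-V^\star$. The learner sees $N$ independent state trajectories of $\pi^e$ and then executes policies $\pi_1,\dots,\pi_T$. Its regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(V^{\pi_t}-V^{\pi^e}\big).$$
The uniform mixture of these policies has error $\mathrm{Reg}/T$.

We write $[x]_1=\min\{1,x\}$ and use $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $C$ hide absolute constants only. The squared Hellinger distance is $D^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

### 2.1 Function Approximation Setup

The learner has a finite class $\Theta$ of hypotheses $\theta=(g_\theta,\pi_\theta)$. Each pairs a dynamics model with a deterministic policy. One example is $\Theta=\mathcal G\times\Pi$.

**Assumption 1 (Realizability).** $\theta^\star=(g^\star,\pi^e)\in\Theta$.

**Assumption 2 (Control-affine models).** Each $g_\theta(s,\cdot)$ is affine.

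Assumption 1 holds throughout. Assumption 2 is the usual model of a torque-controlled mechanical system, and it does not restrict the dependence on $s$. The middle regime also uses the following.

**Assumption 3 (Bounded, injective actuation).** $\mathcal A=[-1,1]^m$, and there are known $\alpha>0$ and $L\ge1$ such that
$$\alpha|a-a'|\le|g_\theta(s,a)-g_\theta(s,a')|\le L|a-a'|$$
for all $\theta,s,a,a'$. We write $\kappa=L/\alpha$.

For each hypothesis, define
$$\mu_\theta(s)=g_\theta(s,\pi_\theta(s)),\qquad z_\theta(s,a)=g_\theta(s,a)-\mu_\theta(s).$$
According to $\theta$, the expert's mean next state is $\mu_\theta(s)$, and action $a$ misses it by $z_\theta(s,a)$. A subscript $\star$ refers to $\theta^\star$. For a failure probability $\delta\in(0,1/2)$, set
$$\iota=\ln(|\Theta|/\delta),\qquad \zeta=\iota\Big(\frac1N+\frac1T\Big).$$

## 3 Algorithm

**Algorithm 1: SNAP**

1. **Require:** class $\Theta$, demonstrations, radius $r\ge0$.
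2. Let $\mathcal L(\theta)=\frac14\sum|s_{h+1}-\mu_\theta(s_h)|^2$, summed over all demonstrated transitions.
3. Let $w_1$ be uniform on $\Theta_N=\{\theta:\mathcal L(\theta)\le\min_{\theta'}\mathcal L(\theta')+\iota\}$.
4. **For** $t=1,\dots,T$:
   - At each state $s$, choose $\hat a\in\{\pi_\theta(s):\theta\in\Theta\}$ maximizing the depth (1) under $w_t$.
   - Play $\hat a$ if $r=0$. Otherwise play $a\sim\mathrm{snap}_r(\hat a)$, defined in (2).
   - After the episode, set $w_{t+1}(\theta)\propto w_t(\theta)\exp\big(-\frac14\sum_h|s_{h+1}-g_\theta(s_h,a_h)|^2\big)$.

### 3.1 Components of SNAP

**Action selection.** The depth of an action under weights $w$ is
$$\mathrm{dep}_w(s,a)=\inf_{v\ne0}\ \mathbb E_{\theta\sim w}\left[\frac{|z_\theta(s,a)-v|^2}{|v|^2}\right]_1. \tag{1}$$
An action has small depth when the hypotheses agree that it misses the expert by some vector $v\neq0$. If a deep action misses, then the hypotheses predict that miss poorly, and this prediction error can be charged to the data.

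**Snapping.** Suppose Assumption 3 holds and $q=mL^2r^2\le1/2$. Obtain $\tilde a$ from $\hat a$ by moving every coordinate with $|\hat a_i|>1-r$ to the nearer limit. Then
$$\mathrm{snap}_r(\hat a)=\begin{cases}\tilde a&\text{with probability }1-q,\\ \tilde a+(\hat a-\tilde a)/\sqrt q&\text{with probability }q.\end{cases}\tag{2}$$
We call the second action a *probe*. It lies in the box because $r/\sqrt q\le1$. The probe ensures that the randomized action is as informative as $\hat a$, up to a constant factor.

### 3.2 Saturation And Imitation Tradeoff

Gaussian noise makes the optimal action-value function smooth in the action, whatever the cost. If an optimal action is interior, an error of size $u$ therefore costs $O(u^2)$. If the optimal action is at a limit, the same error can cost order $u$.

Snapping costs order $r^2$ when it is unnecessary. In return, the linear loss is paid only when $u>r$, where it is at most $u^2/r$. The mean squared error is of order $\zeta$, so the total loss is of order $r^2+\zeta/r$. This is minimized at $r\approx\zeta^{1/3}$.

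## 4 Analysis

We first give the main guarantee and its extensions, and then the lower bounds. Proofs are in Appendix A.

### 4.1 Regret Bound

**Theorem 1 (Main result).** *Let Assumption 2 hold. Each of the following holds for Algorithm 1 with probability at least $1-2\delta$, simultaneously for all costs $c$.*

*(a) If $\mathcal A=\mathbb R^m$ and $r=0$, then*
$$\mathrm{Reg}/T\lesssim\varepsilon+\sqrt{\Delta\varepsilon},\qquad\varepsilon=m\zeta .$$

*(b) Under Assumption 3, for a radius $r$ that does not depend on $c$ or $\Delta$,*
$$\mathrm{Reg}/T\lesssim\varepsilon+\sqrt{\Delta\varepsilon},\qquad\varepsilon=mH^{1/3}(\kappa^2\zeta)^{2/3}.$$

*(c) For any $\mathcal A$ and $r=0$, $\ \mathrm{Reg}/T\lesssim\sqrt{m\zeta}$.*

For an optimal expert and $N\ge T$, part (a) gives $\mathrm{Reg}\lesssim m\ln(|\Theta|/\delta)$. This bound involves no horizon, norm or stability parameter. For a suboptimal expert, the fast rates persist until the learner's error reaches the expert's own error $\Delta$.

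For optimal experts, the policy class can be replaced by the cost class of [1].

**Corollary 2 (Model and cost classes).** *Let $\mathcal G\ni g^\star$ be a finite control-affine class, and let $\mathcal F\ni c$ be a finite class of additive state costs. Fix a deterministic optimal policy $\pi_{g,f}$ for each pair $(g,f)$ that has one. Suppose that $\pi^e=\pi_{g^\star,c}$, which holds for any optimal expert if the optimal policy is unique. Then Theorem 1 applies with $\Delta=0$ and $|\Theta|\le|\mathcal G||\mathcal F|$.*

This follows by taking $\Theta=\{(g,\pi_{g,f})\}$. Next, we show that the exponent in (b) does not depend on Assumption 2.

**Theorem 3 (Non-affine dynamics).** *Let Assumption 3 hold and let $\Delta=0$. Suppose $g^\star(s,\cdot)$ is twice continuously differentiable, with second derivatives along unit directions bounded in norm by $L^2$. With probability at least $1-2\delta$, a variant of SNAP satisfies*
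$$\mathrm{Reg}/T\le(C\kappa m)^{2m}H^{1/3}\zeta^{2/3}.$$

Finally, suppose a calibrated model is available. This means there are sets $\mathcal G_t\subseteq\{g_\theta\}$, computed before episode $t$, that all contain $g^\star$ with probability at least $1-\delta$. Following [1], define
$$\sigma_t(s,a)=\max_{g,g'\in\mathcal G_t}|g(s,a)-g'(s,a)|,\qquad \mathcal I_T=\sup_{\mathrm{Alg}}\mathbb E\sum_{t,h}\big[\sigma_t^2(s_h^t,a_h^t)\big]_1 .$$

**Theorem 4 (Calibrated models).** *Let Assumptions 2 and 3 hold and let $\Delta=0$. A variant of SNAP with a state-dependent radius satisfies*
$$\mathbb E\,\mathrm{Reg}\lesssim m\kappa^2\,\mathcal I_T+T(Hm)^{1/3}(\kappa^2\iota/N)^{2/3}+\delta T .$$

For kernelized nonlinear regulators with finite-dimensional features, $\mathcal I_T$ is polylogarithmic in $T$ [1]. Taking $\delta=1/T$, the regret is then polylogarithmic once $N\ge T^{3/2}$. This variant uses its uncertainty estimates to decide when to saturate an actuator.

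### 4.2 Lower Bounds and the Gap between IL and ILFO

**Theorem 5.** *Let $n=\min\{N,T\}$ exceed an absolute constant, and let $M$ be an integer with $8\ln n\le K:=\ln M\le n$. In each case of Theorem 1, and for every $H$, there is a class with $|\Theta|=M$ and $m=1$ such that every algorithm has*
$$\mathbb E\,\mathrm{Reg}/T\gtrsim(K/n)^\beta$$
*on some instance with an optimal expert. Here $\beta=1$ in case (a), $\beta=2/3$ in case (b) with $\kappa=\sqrt2$, and $\beta=1/2$ in case (c) with $\mathcal A=[-1,1]$.*

*If $n=T$, this holds even when the cost and the expert's state law are known. If $n=N$, it holds even when the dynamics are known.*

Theorem 1 with $\delta=1/n$ matches these bounds in $N$, $T$ and $K$, with no logarithmic gap. Case (c) is a contextual version of the bandit instance of [1].

With action labels, $O(K/\epsilon)$ demonstrations suffice [5]. State-only demonstrations achieve the same rate in case (a). In case (b) they require $\Theta(K/\epsilon^{3/2})$, even with known injective dynamics.

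Demonstrations are essential to the upper bounds. Take $H=2$, $\mathcal A=[-1,1]$ and $L=3M$, and split $[-L,L]$ into $M$ equal intervals $I_\theta$. Let the first transition have mean $(La,0)$ and the second have mean $(La,\mathbf 1\{s^{(1)}\in I_\theta\})$. Use the known cost $\mathbf 1\{s_2^{(2)}<0\}$. The optimal policy hits $I_\theta$ with probability above $0.99$. For uniform $\theta$, a learner without demonstrations hits it within $M/2$ episodes with probability at most $1/2$. Its regret is therefore $\Omega(\min\{T,M\})$, although $\kappa=1$.

## 5 Conclusions

With an optimal expert, ILFO in control-affine systems has three minimax rates, determined by the actuators. The two fast rates fall below the bandit barrier, and none of the three requires an exploration bonus.

Our results are statistical. SNAP enumerates $\Theta$, and we make no computational or experimental claims. We assume a deterministic expert and Gaussian noise with known covariance. We do not claim that the dependence on $H$, $m$, $\kappa$ or $\Delta$ is optimal. Efficient implementations and stochastic experts are natural next steps.

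## A Analysis of Algorithm 1

We first bound how far the learner's transitions are from the expert's. We then convert that distance into regret.

Let $\mathbb P^\pi_\theta$ be the law of states and actions when $\pi$ runs in $g_\theta$. Let $\rho_\theta$ be the law of the state path with transition means $\mu_\theta$. In the true dynamics, $\pi$ and $\pi^e$ have state laws $\rho^\pi$ and $\rho^e$, and we denote their expectations by $\mathbb E_\pi$ and $\mathbb E_e$. Define
$$i(w,\pi)=\mathbb E_{\theta\sim w}D^2(\mathbb P_\theta^\pi,\mathbb P_\star^\pi),\qquad j(w)=\mathbb E_{\theta\sim w}D^2(\rho_\theta,\rho^e).$$

**Lemma 6 (Estimation).** *With probability at least $1-\delta$, we have $\theta^\star\in\Theta_N$ and $D^2(\rho_\theta,\rho^e)\le2\iota/N$ for all $\theta\in\Theta_N$. Given this event, with probability at least $1-\delta$,*
$$\frac1T\sum_t\big(i(w_t,\pi_t)+j(w_t)\big)\le2\zeta .$$

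*Proof.* The variable $e^{\mathcal L(\theta^\star)-\mathcal L(\theta)}$ is the square root of a likelihood ratio, so its mean is $(1-D^2(\rho_\theta,\rho^e))^N$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\mathcal L(\theta^\star)-\mathcal L(\theta)+ND^2(\rho_\theta,\rho^e)\le\iota\quad\text{for all }\theta .$$
This proves the first claim, and hence $j(w_t)\le2\iota/N$.

Write $i_t=i(w_t,\pi_t)$. Given the past, $1/w_{t+1}(\theta^\star)$ has mean $(1-i_t)/w_t(\theta^\star)$. Thus $e^{i_1+\dots+i_t}/w_{t+1}(\theta^\star)$ is a supermartingale with initial value at most $|\Theta|$. Markov's inequality gives $\sum_ti_t\le\iota$ with probability at least $1-\delta$. ∎

**Lemma 7 (Deep actions exist).** *Under Assumption 2, for every $w$ and $s$, some $\theta$ has $\mathrm{dep}_w(s,\pi_\theta(s))\ge1/(64m)$.*

*Proof.* Drop $s$, write $a_\theta=\pi_\theta(s)$, and let $k=16(m+1)$. Suppose every $a_\theta$ has depth below $1/(2k)$, witnessed by some $v_\theta\ne0$.

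Draw $\theta_1,\dots,\theta_k$ independently from $w$, and index $z,a,v$ accordingly. Call $i$ *isolated* if
$$\sum_{l\ne i}|z_l(a_i)-v_i|^2<|v_i|^2 .$$
If $i$ is not isolated, then $\sum_{l\ne i}\big[|z_l(a_i)-v_i|^2/|v_i|^2\big]_1\ge1$. By Markov's inequality, this has probability below $1/2$. Fix a sample with more than $k/2$ isolated indices.

Let $\bar z=\frac1k\sum_lz_l$. Write $z_l(a)-\bar z(a)=M_l\binom a1$ and $S=\sum_lM_l^\top M_l$. Take an isolated $i$ and let $x=\binom{a_i}1$. Since $z_i(a_i)=0$,
$$x^\top Sx\le\sum_l|z_l(a_i)-v_i|^2<2|v_i|^2 .$$
By convexity, $|\bar z(a_i)-v_i|^2\le2|v_i|^2/k$. Hence $|M_ix|=|\bar z(a_i)|\ge|v_i|/2$.

Cauchy–Schwarz gives $|M_ix|^2\le\mathrm{tr}(M_iS^+M_i^\top)\,x^\top Sx$, so this trace is at least $1/8$. The $k$ traces sum to $\mathrm{rank}(S)\le m+1$. Therefore at most $8(m+1)=k/2$ indices are isolated, a contradiction. Finally, $2k\le64m$. ∎

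**Lemma 8 (Snapping preserves information).** *Let $a\sim\mathrm{snap}_r(\hat a)$. Then $L^2\,\mathbb E|a-\hat a|^2\le2q$. For every affine $2L$-Lipschitz map $F$,*
$$\big[|F(\hat a)|^2\big]_1\le18\,\mathbb E\big[|F(a)|^2\big]_1 .$$

*Proof.* Let $a'$ be the probe. We have $|\tilde a-\hat a|^2\le mr^2$ and $|a'-\hat a|^2\le|a'-\tilde a|^2\le mr^2/q=1/L^2$. The first claim follows.

If $|F(\tilde a)|\ge1$, the expectation in the second claim is at least $1/2$. Otherwise $|F(a')|\le3$, so $|F(a')|^2\le9[|F(a')|^2]_1$. Since $\hat a=(1-\sqrt q)\tilde a+\sqrt q\,a'$,
$$|F(\hat a)|^2\le2|F(\tilde a)|^2+2q|F(a')|^2\le18\,\mathbb E\big[|F(a)|^2\big]_1 .\qquad∎$$

The next lemma is where we avoid information gain. Define
$$X_\theta(s,a)=|g_\theta(s,a)-g^\star(s,a)|^2,\qquad Y_\theta(s)=|\mu_\theta(s)-\mu_\star(s)|^2 .$$

**Lemma 9 (Tracking).** *Fix weights $w$, a Markov policy $\pi$, a set of states $B$, and numbers $\gamma>0$ and $q\ge0$. Let $\hat a=\hat a(s)$ be a deterministic action, and set $e(s)=|z_\star(s,\hat a)|^2$. Suppose the following hold at every state.*

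*(i) If $s\in B$, then $e\le q$. Otherwise, $\mathbb E_w\min\{e,|z_\theta(s,\hat a)-z_\star(s,\hat a)|^2\}\ge\gamma e$.*

*(ii) For $a\sim\pi(s)$, we have $\mathbb E|g^\star(s,a)-g^\star(s,\hat a)|^2\le2q$, and $[X_\theta(s,\hat a)]_1\le18\,\mathbb E[X_\theta(s,a)]_1$ for all $\theta$.*

*Then for every $\Lambda\ge1$,*
$$D^2(\rho^\pi,\rho^e)+\mathbb E_\pi\Big[\Lambda\sum_he(s_h)\mathbf 1\{s_h\notin B\}\Big]_1\lesssim\frac\Lambda\gamma\big(i(w,\pi)+j(w)\big)+Hq .$$

*Proof.* Abbreviate the two estimation errors as $i$ and $j$. We have $|z_\theta-z_\star|^2\le2X_\theta+2Y_\theta$. By (i), the complement of $B$ therefore splits into disjoint sets $I$ and $J$ such that
$$\mathbb E_w\min\{e,X_\theta(s,\hat a)\}\ge\gamma e/4\ \text{ on }I,\qquad\mathbb E_w\min\{e,Y_\theta(s)\}\ge\gamma e/4\ \text{ on }J .$$
Both inequalities remain true if $e$ is replaced by a smaller nonnegative number.

Let $S_I=\sum_he(s_h)\mathbf 1\{s_h\in I\}$, and define $S_J$ likewise. Along any path, choose $0\le e'_h\le e(s_h)\mathbf 1\{s_h\in I\}$ with $\sum_he'_h=[S_I]_1$. Then
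$$\frac\gamma4[S_I]_1\le\mathbb E_w\sum_h\min\{e'_h,X_\theta(s_h,\hat a_h)\}\le\mathbb E_w\Big[\sum_hX_\theta(s_h,\hat a_h)\Big]_1 .$$
Take expectations under $\pi$. By (ii) and Lemma 14, replacing $\hat a_h$ with $a_h$ on the right costs a constant factor. Lemma 13 then gives the first bound below. The same pathwise argument for $J$, averaged under the expert, gives the second:
$$\mathbb E_\pi[S_I]_1\lesssim i/\gamma,\qquad\mathbb E_e[S_J]_1\lesssim j/\gamma. \tag{3}$$

These bounds hold under different laws. To connect them, let $\rho'$ be the state law with transition means $\mu_\star(s)+z_\star(s,\hat a)\mathbf 1\{s\in J\}$. Lemma 13 gives $D^2(\rho^e,\rho')\le7\,\mathbb E_e[S_J]_1$.

Now add to $\rho'$ actions drawn from $\pi$ that have no effect on the states. The transition means of $\mathbb P_\star^\pi$ differ from those of this process by
$$g^\star(s,a)-g^\star(s,\hat a)+z_\star(s,\hat a)\mathbf 1\{s\in I\cup B\}.$$
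Lemma 13 and data processing give $D^2(\rho^\pi,\rho')\lesssim\mathbb E_\pi[S_I]_1+Hq$. By the triangle inequality and (3),
$$D^2(\rho^\pi,\rho^e)\lesssim(i+j)/\gamma+Hq .$$
Finally, Lemma 12 gives
$$\mathbb E_\pi[\Lambda(S_I+S_J)]_1\le\Lambda\,\mathbb E_\pi[S_I]_1+2\Lambda\,\mathbb E_e[S_J]_1+4D^2(\rho^\pi,\rho^e).$$
The last term is not multiplied by $\Lambda$, so the claim follows. ∎

We now turn to costs. For $x_h=(s_0,\dots,s_h)$, set $V^\star(x_H)=c(x_H)$ and
$$Q^\star(x_h,a)=\mathbb E\,V^\star\big(x_h,\,g^\star(s_h,a)+\xi\big),\qquad V^\star(x_h)=\inf_{a\in\mathcal A}Q^\star(x_h,a).$$
These functions are measurable because $Q^\star$ is continuous in $a$. Let $A=Q^\star-V^\star\in[0,1]$ be the advantage, and let $A_h^e=A(x_h,\pi^e(s_h))$. Telescoping gives $\Delta=\mathbb E_e\sum_hA^e_h$.

All the state laws are mutually absolutely continuous. Hence $\Delta=0$ implies that $A_h^e=0$ almost surely under every policy.

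**Lemma 10 (One step).** *Let Assumption 2 hold. Fix $x_h$, $\hat a\in\mathcal A$ and $\lambda\ge1$, and let $u=\hat a-\pi^e(s_h)$.*

*(a) If $\mathcal A=\mathbb R^m$, then $A(x_h,\hat a)\le(1+1/\lambda)A_h^e+\lambda|z_\star(s_h,\hat a)|^2$.*

*(b) Under Assumption 3, for $a\sim\mathrm{snap}_r(\hat a)$,*
$$\mathbb E\,A(x_h,a)\le(1+1/\lambda)A_h^e+9\lambda\Big(q+\frac Lr|u|^2\chi\Big),\qquad\chi=\mathbf 1\Big\{|u|>\frac r{2\lambda}\Big\}.$$

*Proof.* Write $\phi=A(x_h,\cdot)$, $a^e=\pi^e(s_h)$ and $b=\nabla\phi(a^e)$. Let $G$ be the linear part of $g^\star(s_h,\cdot)$. By Lemma 15,
$$|\langle b,v\rangle|\le|Gv|,\qquad\phi(a^e+v)\le A^e_h+\langle b,v\rangle+\tfrac12|Gv|^2. \tag{4}$$
If $a^e-\lambda v\in\mathcal A$, then $\phi(a^e-\lambda v)\ge0$, and (4) yields
$$\langle b,v\rangle\le A_h^e/\lambda+\tfrac\lambda2|Gv|^2. \tag{5}$$
Taking $v=u$ in (4) and (5) proves (a).

For (b), let $v=\tilde a-a^e$ and $E=\{i:|a_i^e-\lambda v_i|\le1\}$. Inequality (5) applies to the restriction of $v$ to $E$.

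Consider $i\notin E$. By symmetry, suppose $v_i<0$. Then $\tilde a_i<1$ and $\tilde a_i+(1+\lambda)|v_i|>1$. There are two cases.

- If $|\hat a_i|>1-r$, then $\tilde a_i=-1$. So $|v_i|>1/\lambda$, and $|v_i|\le\lambda v_i^2$.
- Otherwise $v_i=u_i$ and $\tilde a_i\le1-r$. So $|u_i|>r/(2\lambda)$, and $|v_i|\le2\lambda u_i^2\chi/r$.

Since $|b_i|\le L$ and $L\ge1$, combining these bounds with (4) and (5) gives
$$\phi(\tilde a)\le(1+1/\lambda)A^e_h+2\lambda L^2|v|^2+2\lambda L|u|^2\chi/r .$$
Now $L^2|v|^2\le2q+2L^2|u|^2$. Since $Lr\le1$, we also have $L^2|u|^2\le q+L|u|^2\chi/r$. The probe adds at most $q$ to the expectation. Together these prove (b). ∎

**Lemma 11 (From steps to regret).** *Let $U_h\ge0$ be functions of $x_h$. Suppose that, for every $\lambda\ge1$, almost surely*
$$\mathbb E_\pi[A(x_h,a_h)\mid x_h]\le(1+1/\lambda)A^e_h+\lambda U_h .$$
*If $D^2(\rho^\pi,\rho^e)\le\varepsilon$ and $\mathbb E_\pi[\sum_hU_h]_1\le\varepsilon$ for some $\varepsilon>0$, then $V^\pi-V^{\pi^e}\lesssim\varepsilon+\sqrt{\Delta\varepsilon}$.*

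*Proof.* Let $Z_A=[\sum_hA^e_h]_1$ and $Z_U=[\sum_hU_h]_1$. By Lemma 12, the mean of $Z_A+Z_U$ is $O(\Delta+\varepsilon)$ under both $\rho^\pi$ and $\rho^e$.

Let $\nu$ be the first $h$ with $\sum_{k\le h}(A^e_k+U_k)>1$, or $H$ if there is none. Define the following function of the state path:
$$W=\sum_{h<\nu}A_h^e+c(x_H)-V^\star(x_\nu).$$
We have $|W|\le Z_A+\mathbf 1\{\nu<H\}$ and $\mathbf 1\{\nu<H\}\le Z_A+Z_U$. Hence $W^2\le4(Z_A+Z_U)$.

Under any policy, $\mathbb E\,V^\star(x_\nu)=V^\star+\mathbb E\sum_{h<\nu}A(x_h,a_h)$. Applying this to both policies gives
$$V^\pi-V^{\pi^e}=\mathbb E_\pi\sum_{h<\nu}\big(A(x_h,a_h)-A_h^e\big)+\mathbb E_\pi W-\mathbb E_eW .$$
The first term is at most $\mathbb E_\pi Z_A/\lambda+\lambda\varepsilon$. For $\lambda=\sqrt{1+\Delta/\varepsilon}$, this is $O(\sqrt{\varepsilon(\Delta+\varepsilon)})$. Lemma 12 gives the same bound for $\mathbb E_\pi W-\mathbb E_eW$. ∎

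**Proof of Theorem 1.** We work on the event of Lemma 6, which does not involve $c$. Apply Lemma 9 in each episode with $B=\emptyset$ and $\gamma=1/(64m)$. Condition (i) follows from Lemma 7, taking $v=z_\star(s,\hat a)$ in (1). Condition (ii) is trivial when $r=q=0$ and otherwise follows from Lemma 8. We obtain
$$D^2(\rho^{\pi_t},\rho^e)+\mathbb E_{\pi_t}\Big[\sum_h\big(q+\Lambda e(s_h)\big)\Big]_1\le\varepsilon_t,\qquad\frac1T\sum_t\varepsilon_t\lesssim\Lambda m\zeta+Hq .$$

(a) Take $q=0$ and $\Lambda=1$. By Lemma 10(a), Lemma 11 applies with $U_h=e(s_h)$. Average over $t$ using Jensen's inequality.

(b) Take $q=\varepsilon/H$ and $r=\sqrt{q/m}/L$. If $q>1/2$, the claim is trivial and we may use $r=0$. Otherwise let $\Lambda=L/(\alpha^2r)=\kappa^2\sqrt{m/q}\ge1$. Since $|u|^2\le e/\alpha^2$, Lemma 10(b) lets us apply Lemma 11 with $U_h=9(q+\Lambda e(s_h))$. Our choices give $\Lambda m\zeta=Hq=\varepsilon$. Average over $t$ as before.

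(c) Take $q=0$ and $\Lambda=1$. Lemma 12 gives $V^{\pi_t}-V^{\pi^e}\lesssim D(\rho^{\pi_t},\rho^e)$. Average over $t$. ∎

### A.1 Non-Affine Dynamics

**Proof of Theorem 3.** We keep the weights of Algorithm 1 and change the action rule. Let $\Gamma=17\kappa\sqrt m$ and $q=(L\Gamma^{m+1}r)^2$, and assume $q\le1$.

At state $s$, give each point $a_\theta=\pi_\theta(s)$ weight $w_t(\theta)$. Let $R$ be the least radius of a closed ball with weight above $1/2$. Cover such a ball by $(C\kappa)^m$ balls of radius $R/(16\kappa)$. Let $\hat a$ be a point $a_\theta$ in the heaviest of them.

One of the $m+1$ intervals $(\Gamma^kr,\Gamma^{k+1}r]$, for $0\le k\le m$, contains none of the numbers $1-|\hat a_i|$. Let $r'$ be its left endpoint. The learner plays the action $\tilde a$ obtained by moving every coordinate within $r'$ of a limit to that limit.

Write $z_\theta=z_\theta(s,\tilde a)$, and let $B=\{s:|z_\star|\le16L\sqrt m\,r'\}$.

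*States in $B$.* Here $|z_\star|^2\le q$ and $|\tilde a-\pi^e(s)|<\Gamma r'\le1$. By the choice of $r'$, the action $\tilde a$ agrees with the expert in every coordinate where the expert is at a limit. In all other coordinates, optimality makes the partial derivative of $A$ vanish at $\pi^e(s)$. By Lemma 15 and the chain rule, $A$ has second derivatives at most $2L^2$ along unit directions. Thus $A(x_h,\tilde a)\le(L\Gamma r')^2\le q$.

*States outside $B$.* Here $|z_\star|\ge Lr$. Lemma 15 gives $A(x_h,\tilde a)\le|z_\star|\le\Lambda|z_\star|^2$, where $\Lambda=1/(Lr)=\Gamma^{m+1}/\sqrt q$. We verify condition (i) of Lemma 9 in two cases.

- Suppose $|z_\star|\le\alpha R/2$. By minimality of $R$, at least half the weight has $|a_\theta-\tilde a|\ge R$. These hypotheses have $|z_\theta|\ge\alpha R$, so $|z_\theta-z_\star|\ge|z_\star|$.
- Suppose $|z_\star|>\alpha R/2$. Weight at least $\frac12(C\kappa)^{-m}$ lies within $R/(8\kappa)$ of $\hat a$. These hypotheses have $|z_\theta|\le\alpha R/8+L\sqrt m\,r'\le|z_\star|/2$.

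So Lemma 9 applies to the deterministic action $\tilde a$, with $\gamma=\frac18(C\kappa)^{-m}$. Lemmas 6 and 11 then give
$$\mathrm{Reg}/T\lesssim\frac{\Gamma^{m+1}\zeta}{\gamma\sqrt q}+Hq .$$
Choose $r$ so that $q=\big(\Gamma^{m+1}\zeta/(\gamma H)\big)^{2/3}$. This gives the stated bound. If this value exceeds $1$, the bound is trivial. ∎

### A.2 Calibrated Models

**Proof of Theorem 4.** Set
$$\varepsilon_0=(Hm)^{1/3}(\kappa^2\iota/N)^{2/3},\quad q_0=\frac{\varepsilon_0}H,\quad r_0=\frac{\sqrt{q_0/m}}L,\quad\Lambda=\frac L{\alpha^2r_0}.$$
We may assume $q_0\le1/2$. Then $\Lambda\ge1$ and $\Lambda\iota/N=\varepsilon_0$.

In episode $t$, choose any $\theta\in\Theta_N$ with $g_\theta\in\mathcal G_t$, and act arbitrarily if there is none. At state $s$, let
$$\hat a=\pi_\theta(s),\quad\sigma=\sigma_t(s,\hat a),\quad r(s)=r_0+4\sigma/\alpha,\quad q(s)=mL^2r(s)^2 .$$
Play $\mathrm{snap}_{r(s)}(\hat a)$ if $q(s)\le1/2$, and play $\hat a$ otherwise.

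Condition on a past in which $g^\star\in\mathcal G_t$ and the first claim of Lemma 6 holds. The other pasts contribute at most $2\delta T$ to the expected regret.

Let $y=|\mu_\theta(s)-\mu_\star(s)|$ and $u=\hat a-\pi^e(s)$. Then $\alpha|u|\le\sigma+y$. If $|u|>r(s)/2$, it follows that $y>\sigma$, and so $|u|\le2y/\alpha$. Lemma 10(b) with $\lambda=1$ therefore gives
$$\mathbb E\,A(x_h,a_h)\lesssim[q(s_h)]_1+\Lambda y(s_h)^2 .$$
This also holds when $q(s_h)>1/2$, because $A\le1$.

Let $Q_t=\mathbb E_{\pi_t}\sum_h[q(s_h)]_1$. Since $\sigma^2\le q(s)$, Lemma 8 gives $\mathbb E|g^\star(s,a)-\mu_\theta(s)|^2\lesssim q(s)$. By Lemma 13, $D^2(\rho^{\pi_t},\rho_\theta)\lesssim Q_t$. Hence $D^2(\rho^{\pi_t},\rho^e)\lesssim Q_t+\iota/N$. Lemmas 12 and 13 now give
$$\mathbb E_{\pi_t}\Big[\Lambda\sum_hy(s_h)^2\Big]_1\lesssim\Lambda\iota/N+Q_t .$$
By Lemma 11, $V^{\pi_t}-V^{\pi^e}\lesssim Q_t+\varepsilon_0$.

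Finally, $[q(s)]_1\le2q_0+32m\kappa^2[\sigma^2]_1$. Apply Lemma 8 to the difference of the two models attaining $\sigma$. This gives $[\sigma^2]_1\le18\,\mathbb E[\sigma_t^2(s,a)]_1$. Summing over episodes bounds the expected total of the $Q_t$ by $O(T\varepsilon_0+m\kappa^2\mathcal I_T)$. ∎

### A.3 Proof of Theorem 5

**Instances.** Let $s_0$ be standard Gaussian in $\mathbb R^2$. Choose sets $S_1,\dots,S_M$ such that the events $\{s_0\in S_\theta\}$ are independent, each with probability $p$. Under hypothesis $\theta$, an episode has the hidden label $b=\mathbf 1\{s_0\in S_\theta\}$.

The expert's first action is $a^e_b$, and the first transition is $s_1=y=g_b(a)+\xi$. At later steps the mean is $(a,0)$, the expert plays $0$, and no further cost is incurred. Let $x=K/(16n)$, and choose the parameters as follows.

| Case | $r$ | $p$ | $a^e_b$ |
|---|---|---|---|
| (a) | $x^{1/2}$ | $1/2$ | $rb$ |
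| (b) | $x^{1/3}$ | $r$ | $1-r+rb$ |
| (c) | $x^{1/2}$ | $1/2$ | $2b-1$ |

For $n=T$, use the following instances. Neither the cost nor the expert's state law depends on $\theta$.

| Case | $g_b(a)$ | Cost |
|---|---|---|
| (a) | $(a-a^e_b,\,0)$ | $\frac14(1-\cos y_1)$ |
| (b) | $(a-a^e_b)\,(1,b)$ | $\frac14(1-\cos y_1)+\frac12\mathbf 1\{y_2<0\}$ |
| (c) | $(ra^e_ba,\,0)$ | $\mathbf 1\{y_1<0\}$ |

For $n=N$, use the following instances. The dynamics do not depend on $\theta$.

| Case | $g_b(a)$ | Cost |
|---|---|---|
| (a) | $(a,0)$ | $\frac14(1-\cos(y_1-a^e_b))$ |
| (b) | $(a,0)$ | $\frac14(1-\cos(y_1-a^e_b))+\frac b2\mathbf 1\{y_1<1\}$ |
| (c) | $(ra,0)$ | $\mathbf 1\{a^e_by_1<0\}$ |

In case (b), Assumption 3 holds with $\alpha=1$ and $L=\sqrt2$.

Let $\psi(u)=e^{-1/2}(1-\cos u)/4$, and let $\Phi$ be the standard normal distribution function. In both versions, the excess cost $\ell_b(a)$ over the expert is
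$$\text{(a) }\psi(a-a^e_b),\qquad\text{(b) }\psi(a-a^e_b)+\tfrac b2\big(\Phi(1-a)-\tfrac12\big),\qquad\text{(c) }\Phi(r)-\Phi(ra^e_ba).$$
These are nonnegative on $\mathcal A$, so the expert is optimal.

Let $\bar\ell=(1-p)\ell_0+p\ell_1$. We claim that for all $a\in\mathcal A$,
$$\bar\ell(a)\gtrsim x^\beta,\qquad p\,|g_1(a)-g_0(a)|^2\lesssim x^{1-\beta}\,\bar\ell(a). \tag{6}$$

- In case (a), $\cos a+\cos(a-r)\le2\cos(r/2)$ gives $\bar\ell\gtrsim r^2$. Also $|g_1-g_0|\le r$.
- In case (b), put $u=1-a\in[0,2]$. Then $\bar\ell\gtrsim(r-u)^2+ru\ge(r^2+u^2)/2$. Also $|g_1-g_0|^2\le r^2+u^2$ and $p=x^{1/3}$.
- In case (c), $\bar\ell=\Phi(r)-1/2\gtrsim r$. Also $|g_1-g_0|\le2r$.

**Labels are unpredictable while the likelihood ratio is small.** Draw $\theta$ uniformly. Let $\mathbb P_0$ be the law of the interaction when all labels are $0$. Let $Z_t^\theta$ be the likelihood ratio of hypothesis $\theta$ against $\mathbb P_0$, after the demonstrations and $t$ episodes. Define
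$$\nu=\min\{t\ge0:Z^\theta_t>\sqrt M\}.$$
Let $a_t$ and $b_t$ be the first action and the label of episode $t$. We claim that for every function $f$ with $|f|\le1$,
$$\big|\mathbb E\,\mathbf 1\{\nu\ge t\}(b_t-p)f(a_t)\big|\le M^{-1/4}\le n^{-2}. \tag{7}$$

To see this, fix the data before episode $t$. Let $F(s_0)$ be the conditional mean of $f(a_t)$ given these data and $s_0$. This function does not depend on $\theta$. Put $\gamma_\theta=\mathbb E_{s_0}(\mathbf 1_{S_\theta}-p)F$. The functions $\mathbf 1_{S_\theta}-p$ are orthogonal, so Bessel's inequality gives $\sum_\theta\gamma_\theta^2\le1$.

On $\{\nu\ge t\}$ we have $Z_{t-1}^\theta\le\sqrt M$, and $\mathbb E_0Z_{t-1}^\theta=1$. By Cauchy–Schwarz, the left side of (7) is at most
$$\frac1M\sum_\theta\mathbb E_0\big[Z_{t-1}^\theta\mathbf 1\{\nu\ge t\}|\gamma_\theta|\big]\le M^{1/4}M^{-1/2}.$$

**Regret.** Define $R=\sum_t\mathbb E\,\mathbf 1\{\nu\ge t\}\bar\ell(a_t)$. We have $\ell_b\ge0$ and $\ell_b-\bar\ell=(b-p)(\ell_1-\ell_0)$. So (7) gives $\mathbb E\,\mathrm{Reg}\ge R-T/n^2$. Since $x^\beta\gtrsim1/n$, it suffices to show that $R\gtrsim Tx^\beta$.

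If $\Pr(\nu\le T)\le1/2$, this follows from (6). Suppose instead that $\Pr(\nu\le T)>1/2$. Under the true hypothesis, the negative part of a log likelihood ratio has mean at most $1/e$. The chain rule for relative entropy therefore gives
$$\frac K4-1\le\mathbb E\ln Z^\theta_{\nu\wedge T}=\frac{Np}2\big|g_1(a^e_1)-g_0(a^e_0)\big|^2+\frac12\sum_t\mathbb E\,\mathbf 1\{\nu\ge t\}\,b_t\,|g_1(a_t)-g_0(a_t)|^2 .$$

In the version with $n=N$, the sum vanishes and the first term is at most $Nx=K/16$. This is a contradiction for large $n$.

In the version with $n=T$, the first term vanishes. Since $|g_1-g_0|^2\le5$, inequalities (6) and (7) bound the sum by $O(x^{1-\beta}R+1)$. For large $n$, this gives $R\gtrsim Kx^{\beta-1}=16Tx^\beta$.

The regret bound holds on average over $\theta$, and hence for some $\theta$. ∎

## B Auxiliary Lemmas

These facts are standard. We include proofs for completeness.

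**Lemma 12 (Change of measure).** *For $Z\in[0,1]$ and bounded $W$,*
$$\mathbb E_PZ\le2\,\mathbb E_QZ+4D^2(P,Q),\qquad|\mathbb E_PW-\mathbb E_QW|\le2D(P,Q)\sqrt{\mathbb E_PW^2+\mathbb E_QW^2}.$$

*Proof.* Let $p,q$ be densities. The first bound follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. For the second, write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. ∎

**Lemma 13.** *Let $P$ and $Q$ be trajectory laws with the same initial distribution and the same policy. Suppose their transitions are Gaussian with identity covariance and history-dependent means $\mu_h$ and $\mu_h'$. Let $S=\sum_h|\mu_h-\mu'_h|^2$ and $x=\mathbb E_P[S]_1$. Then $x/18\le D^2(P,Q)\le7x$.*

*Proof.* Write $dQ/dP=e^{M-S/2}$, where $M=\sum_h\langle\mu_h'-\mu_h,\xi_h\rangle$. Then
$$\sqrt{dQ/dP}=\big(e^{3M/4-9S/32}\big)^{2/3}\big(e^{-3S/16}\big)^{1/3}.$$
The first exponential has mean $1$ under $P$, and $e^{-3S/16}\le1-[S]_1/6$. Hölder's inequality gives $1-D^2(P,Q)\le(1-x/6)^{1/3}\le1-x/18$.

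For the upper bound, let $Q'$ use the mean $\mu'_h$ when $\sum_{k\le h}|\mu_k-\mu_k'|^2\le1$, and $\mu_h$ otherwise. Then $D^2(P,Q')\le\frac12\mathrm{KL}(P\|Q')\le x/4$. The densities of $Q$ and $Q'$ agree on $\{S\le1\}$. By Lemma 12, $D^2(Q',Q)\le Q'(S>1)\le3x$. The triangle inequality completes the proof. ∎

**Lemma 14.** *Let $X_h\in[0,1]$ depend on the history through $a_h$. Let $\bar X_h$ be its conditional mean given the history through $s_h$. Then $\mathbb E[\sum_h\bar X_h]_1\le3\,\mathbb E[\sum_hX_h]_1$.*

*Proof.* Let $I_h=\mathbf 1\{\sum_{k<h}X_k<1\}$. Then $[\sum_h\bar X_h]_1\le\sum_hI_h\bar X_h+\mathbf 1\{\sum_hX_h\ge1\}$. Moreover, $\mathbb E\sum_hI_h\bar X_h=\mathbb E\sum_hI_hX_h\le2\,\mathbb E[\sum_hX_h]_1$. ∎

**Lemma 15 (Smoothing).** *Let $V:\mathbb R^{d_s}\to[0,1]$ be measurable. Then $\mu\mapsto\mathbb E\,V(\mu+\xi)$ is smooth. Its first and second derivatives along any unit vector $u$ are at most $1$ in absolute value.*

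*Proof.* Let $Z=\langle u,\xi\rangle$. Differentiating the Gaussian density shows that the two derivatives are $\mathbb E[V(\mu+\xi)Z]$ and $\mathbb E[V(\mu+\xi)Z^2]-\mathbb E\,V(\mu+\xi)$. The first is at most $\mathbb E|Z|\le1$ in absolute value. The second is a difference of two numbers in $[0,1]$. ∎
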